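# A Short Proof of Exact Recovery for Trend-Corrected Cyclic Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

TC-CyclicClust groups waveforms by applying single linkage to distances that are minimized over trend-corrected circular shifts. Its main theorem guarantees exact recovery under independent, possibly heteroskedastic Gaussian noise, when the number of clusters is known and an explicit separation condition holds. We give a shorter, self-contained proof of this theorem with the same assumptions and constants. The original argument splits each squared distance into signal, noise and cross terms and intersects three concentration events. We instead compare each unsquared distance with its root mean square, so that one elementary exponential-moment calculation and one union bound suffice. Under the original separation condition, the proof also lowers the bound on the failure probability from $\delta$ to $\delta/3$.

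**Keywords:** cyclic alignment; single linkage; exact recovery; Gaussian concentration; least squares.

## 1 Introduction

Two recordings of the same electrical event can be far apart in Euclidean distance merely because they begin at different points of a cycle. The TC-CyclicClust manuscript, cited below as [TC], addresses this by smoothing and centering the waveforms, comparing each pair at its best circular shift, and clustering by single linkage. A local regression repairs the jump that a shift creates. Theorem 1 of [TC] gives a finite-sample condition under which this procedure, run with the true number of clusters, recovers the partition from data with Gaussian noise.

The clustering part of such a result is classical. Single linkage returns the connected components of a threshold graph and is therefore governed by minimum spanning trees (Gower and Ross, 1969). For isotropic Gaussian mixtures without registration, Even, Giraud and Verzelen (2024, Appendix F) prove exact recovery by single linkage through a union bound over pairwise distances. The additional difficulty in [TC] is that smoothing correlates the noise, and the corrected shifts are not isometries.

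The closest earlier argument, and the only other proof of the theorem known to us, is in Section 6 of [TC]. It bounds the correction through eigenvalue estimates for two regression designs, and then bounds the trace, operator norm and Frobenius norm of the noise covariance. Two quoted quadratic-form inequalities, of the type in Laurent and Massart (2000), control the pure-noise term. A third tail inequality controls the signal–noise cross term. The pieces are then reassembled and minimized over shifts.

We avoid this decomposition. For a fixed pair and shift, the observed difference is a single Gaussian vector, and its length concentrates around its root mean square at a scale that does not depend on the signal. We claim no novelty for this form of Gaussian concentration (see Boucheron, Lugosi and Massart, 2013, Chapter 5). Closely related noncentral bounds appear in Birgé (2001) and Bechar (2009), and exponential-moment bounds of the shape used below are familiar from logarithmic Sobolev theory (Aida, Masuda and Shigekawa, 1994; Bobkov and Götze, 1999). The version we need takes a few lines, and we prove it.

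This note makes two contributions.

1. It proves Theorem 1 of [TC] in full from two short lemmas, without invoking any lemma of [TC] or any published concentration inequality.
2. In the same model, it bounds the misclassification probability in terms of a single gap between root-mean-square distances, whenever that gap is positive. The original theorem follows from this bound with $\delta/3$ in place of $\delta$.

Section 2 recalls the algorithm, and Section 3 states the model and the results. Section 4 compares the two arguments. Section 5 contains all the proofs.

## 2 Algorithm: Trend-Corrected Cyclic Clustering

The definitions in this section are those of [TC]. The data are $x_1,\dots,x_n\in\mathbb R^{T\times p}$. Fix an integer window length $1\le\omega\le T$ and put $\tau=T-\omega+1$. The rolling average $A_\omega:\mathbb R^T\to\mathbb R^\tau$ and the centering projection are

$$
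(A_\omega x)_t=\frac1\omega\sum_{j=0}^{\omega-1}x_{t+j},\qquad P_\tau=I_\tau-\tau^{-1}\mathbf 1\mathbf 1^\top .
$$

With $G=P_\tau A_\omega$, the preprocessed waveforms are $Gx_i$. Since $A_\omega$ is an average of $\omega$ coordinate restrictions, $\|G\|_{\rm op}\le1$.

For $0\le h<\tau$, let $S_h$ be the circular right shift by $h$ on $\mathbb R^\tau$. Fix an integer $\ell\ge2$ and a constant $c_0\ge1$. The corrected shift is

$$
C_h=(I_\tau+R_h)S_h,
$$

where $R_h=0$ unless $\ell\le h\le\tau-\ell$. For $h$ in that range and $z\in\mathbb R^\tau$, let $F_W$ and $F_L$ be the least-squares lines fitted to the points $(t,z_t)$ on the windows $\{h-\ell+1,\dots,h\}$ and $\{h+1,\dots,h+\ell\}$, respectively. Put $\ell_h=\min(c_0\ell,h)$ and $w(a)=1-a/(\ell_h-1)$. Then

$$
(R_hz)_{h-a}=w(a)\{F_L(h-a)-F_W(h-a)\}\quad\text{for integers }0\le a\le\ell_h-1, \tag{1}
$$

and all other entries of $R_hz$ vanish. In the notation of [TC], the term in braces is $(\hat\alpha_L-\hat\alpha_W)-(\hat\beta_L-\hat\beta_W)a/\ell$.

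For an integer step $b\ge1$, let $\mathcal H_b=\{0,b,\dots,\lfloor(\tau-1)/b\rfloor b\}$. A *triple* is an index $(i,j,h)$ with $i\ne j$ and $h\in\mathcal H_b$. There are $N=n(n-1)|\mathcal H_b|$ triples. Define

$$
X_{ijh}=Gx_i-C_hGx_j,\qquad 
\rho(i,j)=\min_{h\in\mathcal H_b}\min\{\|X_{ijh}\|_F^2,\|X_{jih}\|_F^2\}.
$$

TC-CyclicClust applies single linkage to $\rho/\tau$, or equivalently to $\rho$. Starting from singletons, it repeatedly merges two blocks containing a closest pair of observations not yet in a common block. It stops when $K$ blocks remain. Ties may be broken arbitrarily.

## 3 Theory

We work throughout in the model of [TC]. The $k$th column of $x_i$ is

$$
x_i^{(k)}=g_i^{(k)}+\sigma_{k,i}\,\xi_i^{(k)},\qquad 0<\underline\sigma\le\sigma_{k,i}\le\bar\sigma<\infty, \tag{2}
$$

where the signals $g_i\in\mathbb R^{T\times p}$ are deterministic and the $\xi_i^{(k)}$ are independent $N(0,I_T)$ vectors. The true clusters $\mathcal C_1,\dots,\mathcal C_K$ each have at least two members, and $K$ is known. We take $K\ge2$, since the case $K=1$ is trivial. Let $\mathcal E$ be the event that the output of the algorithm differs from the true partition.

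Set $\Delta_{ijh}=\mathbb EX_{ijh}=Gg_i-C_hGg_j$, and define the signal distance

$$
\eta(i,j)=\min_{h\in\mathcal H_b}\min\{\|\Delta_{ijh}\|_F^2,\|\Delta_{jih}\|_F^2\}.
$$

The between-cluster and within-cluster quantities are

$$
\mathcal B=\min_{a\ne a'}\ \min_{i\in\mathcal C_a,\,j\in\mathcal C_{a'}}\eta(i,j),\qquad
\mathcal W=\max_a\ \min_{\mathcal T}\ \max_{\{i,j\}\in E(\mathcal T)}\eta(i,j),
$$

where $\mathcal T$ ranges over the spanning trees on $\mathcal C_a$.

We keep the constants of [TC], suppressing their dependence on $\omega$:

$$
\kappa=8\sqrt{c_0(1+c_0^2)},\qquad \lambda=1+(1+\kappa)^2,\qquad s=\operatorname{tr}(GG^\top),
$$

$$
\underline\mu=s+(s-2\sqrt2\kappa)_+,\qquad \bar\mu=2s+2\sqrt2\kappa+\kappa^2 .
$$

For $\delta\in(0,1)$, put $c=\log(3N/\delta)$ and

$$
\begin{aligned}
r&=2\sqrt2\,\bar\sigma\sqrt{\lambda(c+\log2)},\\
U&=\bar\sigma^2\big\{p\bar\mu+2\lambda c+2\sqrt{p\lambda\bar\mu c}\big\},\\
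L&=\big[\underline\sigma^2p\underline\mu-2\bar\sigma^2\sqrt{p\lambda\bar\mu c}\big]_+ .
\end{aligned}
$$

These are $r_\omega(\delta/3)$, $U_{B,\omega}(\delta/3)$ and $L_{B,\omega}(\delta/3)$ in [TC].

**Theorem 1.** *Under model (2), suppose that for some $\delta\in(0,1)$,*

$$
\mathcal B-\mathcal W-r\big(\sqrt{\mathcal B}+\sqrt{\mathcal W}\big)\ge U-L. \tag{3}
$$

*Then TC-CyclicClust, run with the true $K$, satisfies $\mathbb P(\mathcal E)\le\delta/3$. In particular, with probability at least $1-\delta$ it recovers every label up to a permutation.*

The last sentence is Theorem 1 of [TC]. We derive it from a bound on the scale of unsquared distances. Write $\underline m=\underline\sigma^2p\underline\mu$ and $\bar m=\bar\sigma^2p\bar\mu$, so that $0\le\underline m\le\bar m$, and let

$$
d_{\rm in}=\sqrt{\mathcal W+\bar m},\qquad d_{\rm out}=\sqrt{\mathcal B+\underline m}.
$$

**Theorem 2.** *Under model (2), if $d_{\rm out}>d_{\rm in}$, then TC-CyclicClust, run with the true $K$, satisfies*

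$$
\mathbb P(\mathcal E)\le N\exp\Big\{-\frac{(d_{\rm out}-d_{\rm in})^2}{4\bar\sigma^2\lambda}\Big\}.
$$

This bound is at most $\delta/3$ once $d_{\rm out}-d_{\rm in}\ge2\bar\sigma\sqrt{\lambda c}$. Multiplying by $d_{\rm out}+d_{\rm in}$ turns that requirement into

$$
\mathcal B-\mathcal W\ge(\bar m-\underline m)+2\bar\sigma\sqrt{\lambda c}\,\Big(\sqrt{\mathcal B+\underline m}+\sqrt{\mathcal W+\bar m}\Big).
$$

Thus the cross-term scale and the leading pure-noise scale in (3) both come from squaring one fluctuation of the distance.

## 4 Discussion and Future Work

The table records what each proof uses.

| Step | Proof in [TC] | Present proof |
|---|---|---|
| Correction | Factorization of $R_h$ and eigenvalue bounds for two Gram matrices | The formula for a fitted line |
| Covariance | Trace (through a nuclear-norm bound), operator norm and Frobenius norm | Trace (through Pythagoras' theorem) and operator norm |
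| Probability | Three quoted tail inequalities and three union bounds | One exponential moment, computed here, and one union bound |
| Minimum over shifts | A signal-dependent error, handled by locating where $x-r\sqrt x$ increases | One threshold for all triples |

We retain three ideas from [TC]: the correction has rank at most two, the covariance is block diagonal across coordinates, and spanning trees certify recovery by single linkage. The one added step is the algebra that converts (3) into a gap between $d_{\rm in}$ and $d_{\rm out}$.

Passing to unsquared distances could have cost a factor of two in the exponent. The fitted-line formula offsets this, because it bounds $\|R_h\|_F$ by $\kappa/2$ rather than $\kappa$. This is why the original constants survive.

Our numerical improvement concerns constants only. We do not revisit the lower bound in [TC], nor the question left open there of whether the logarithmic factor is necessary.

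## 5 Proof of Theorem 1

The proof rests on two lemmas, both proved in Section 5.1. We regard matrices as vectors, so that $\|\cdot\|$ denotes the Euclidean or Frobenius norm. The first lemma contains everything we need about the preprocessing.

**Lemma 1.** *For every triple, $X_{ijh}$ is Gaussian, and its covariance $\Psi$ satisfies*

$$
\|\Psi\|_{\rm op}\le\bar\sigma^2\lambda/2,\qquad \underline m\le\operatorname{tr}\Psi\le\bar m .
$$

The second lemma is the only tail bound we use.

**Lemma 2.** *Let $V>0$, and let $X$ be a Gaussian vector with arbitrary mean whose covariance has operator norm at most $V/2$. Put $M=(\mathbb E\|X\|^2)^{1/2}$. For $\theta>0$,*

$$
\begin{aligned}
\mathbb P(\|X\|\ge\theta)&\le e^{-(\theta-M)^2/V}\quad\text{if }\theta\ge M,\\
\mathbb P(\|X\|\le\theta)&\le e^{-(\theta-M)^2/V}\quad\text{if }\theta\le M.
\end{aligned}
$$

**Proof of Theorem 2.** Let $\theta=(d_{\rm in}+d_{\rm out})/2$. Call a triple *near* if $\|\Delta_{ijh}\|^2\le\mathcal W$ and *far* if $\|\Delta_{ijh}\|^2\ge\mathcal B$. We have $\mathbb E\|X_{ijh}\|^2=\|\Delta_{ijh}\|^2+\operatorname{tr}\Psi$. By Lemma 1, the root mean square of $\|X_{ijh}\|$ is therefore at most $d_{\rm in}$ for a near triple and at least $d_{\rm out}$ for a far triple. In particular, no triple is both.

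Apply Lemma 2 with $V=\bar\sigma^2\lambda$ and take a union bound. Outside an event of probability at most $N\exp\{-(d_{\rm out}-d_{\rm in})^2/(4\bar\sigma^2\lambda)\}$,

$$
\|X_{ijh}\|<\theta\ \text{ for all near triples},\qquad \|X_{ijh}\|>\theta\ \text{ for all far triples}. \tag{4}
$$

Assume (4), and join $i$ to $j$ whenever $\rho(i,j)<\theta^2$. Every triple with $i$ and $j$ in different clusters is far, so no edge joins two clusters. By the definition of $\mathcal W$, each cluster has a spanning tree in which every edge gives a near triple for some orientation and shift. All edges of that tree are present. Hence the connected components of the graph are exactly the $K$ true clusters.

Single linkage performs all merges at distances below $\theta^2$ before any other merge, and its blocks at that stage are these $K$ components. It therefore returns the true partition. $\square$

**Proof of Theorem 1.** Put $\varepsilon=\bar\sigma\sqrt{\lambda c}>0$. The definitions give

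$$
r\ge2\varepsilon,\qquad U=\bar m+2\varepsilon\sqrt{\bar m}+2\varepsilon^2,\qquad L=\big[\underline m-2\varepsilon\sqrt{\bar m}\big]_+ .
$$

Let $d=d_{\rm out}$ if $L>0$, and $d=\sqrt{\mathcal B}$ if $L=0$. In either case,

$$
(d_{\rm in}+\varepsilon)^2\ \le\ \mathcal W+r\sqrt{\mathcal W}+U\ \le\ \mathcal B-r\sqrt{\mathcal B}+L\ \le\ d(d-2\varepsilon).
$$

The middle inequality is (3). The outer ones use $d_{\rm in}\le\sqrt{\mathcal W}+\sqrt{\bar m}$ and $d_{\rm out}\le\sqrt{\mathcal B}+\sqrt{\bar m}$.

The left side is positive, so $d>2\varepsilon$. The right side is less than $(d-\varepsilon)^2$, so taking square roots gives

$$
d_{\rm in}+\varepsilon<d-\varepsilon\le d_{\rm out}-\varepsilon.
$$

Theorem 2 now yields $\mathbb P(\mathcal E)\le N\exp\{-\varepsilon^2/(\bar\sigma^2\lambda)\}=Ne^{-c}=\delta/3$. $\square$

### 5.1 Proofs of the Auxiliary Results

**Proof of Lemma 1.** We first bound $R_h$, and may assume $\ell\le h\le\tau-\ell$. On a window $J$ of $\ell$ consecutive integers with midpoint $\bar t$, the least-squares line is

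$$
F(t)=\sum_{j\in J}\Big\{\frac1\ell+\frac{(t-\bar t)(j-\bar t)}{D}\Big\}z_j,\qquad 
D=\sum_{j\in J}(j-\bar t)^2=\frac{\ell(\ell^2-1)}{12}\ge\frac{\ell^3}{16}.
$$

The squares of the coefficients of the $z_j$ sum to $1/\ell+(t-\bar t)^2/D$.

The two windows in (1) are disjoint. At $t=h-a$, their values of $\bar t-t$ are $\ell(u_a\pm\frac12)$, where $u_a=(a+\frac12)/\ell$. Since $0\le w(a)\le1$, row $h-a$ of $R_h$ has squared norm at most

$$
\frac{2+16(u_a+\frac12)^2+16(u_a-\frac12)^2}{\ell}=\frac{10+32u_a^2}{\ell}.
$$

The $u_a$ are the midpoints of nonoverlapping intervals of length $1/\ell$ in $[0,c_0]$. The midpoint rule underestimates the integral of a convex function, so

$$
\|R_h\|_F^2\le\int_0^{c_0}(10+32u^2)\,du\le16c_0(1+c_0^2)=\kappa^2/4 .
$$

As $S_h$ is orthogonal and $\kappa\ge2$, it follows for every $h$ that

$$
1+\|C_h\|_{\rm op}^2\le1+(1+\kappa/2)^2\le\lambda/2. \tag{5}
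$$

The $p$ columns of $X_{ijh}$ are independent Gaussian vectors, and the $k$th has covariance

$$
\sigma_{k,i}^2\,GG^\top+\sigma_{k,j}^2\,(C_hG)(C_hG)^\top .
$$

Together with $\|G\|_{\rm op}\le1$ and (5), this gives the bound on $\|\Psi\|_{\rm op}$. For the trace, it remains to show that $\underline\mu\le s+\|C_hG\|_F^2\le\bar\mu$.

The term in braces in (1) is an affine function of $a$, so the range of $R_h$ has dimension at most two. Let $\Pi$ be the orthogonal projection onto that range. Then $(I-\Pi)C_h=(I-\Pi)S_h$, and $\|S_hG\|_F^2=s$. Pythagoras' theorem gives

$$
\|C_hG\|_F^2-s=\|\Pi C_hG\|_F^2-\|\Pi S_hG\|_F^2 .
$$

A matrix $Q$ of rank at most two satisfies $\|Q\|_F^2\le2\|Q\|_{\rm op}^2$. The right side therefore lies between $-2$ and $2\|C_h\|_{\rm op}^2$, and by (5) the latter is at most $\lambda-2=2\kappa+\kappa^2$. Hence

$$
\underline\mu\le s+(s-2)_+\le s+\|C_hG\|_F^2\le2s+2\kappa+\kappa^2\le\bar\mu .\qquad\square
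$$

**Proof of Lemma 2.** The case $M=0$ is trivial, so assume $M>0$. After rescaling and rotating, we may suppose that $V=1$ and that the coordinates are independent, with $X_k\sim N(a_k,v_k/2)$ and $0\le v_k\le1$. For every $t<1$, of either sign, completing the square in the Gaussian integral gives

$$
\log\mathbb Ee^{tX_k^2}=\frac{ta_k^2}{1-tv_k}-\frac12\log(1-tv_k)
\le\frac{t\,\mathbb EX_k^2}{1-tv_k}\le\frac{t\,\mathbb EX_k^2}{1-t}.
$$

The first inequality uses $-\log(1-u)\le u/(1-u)$ for $u<1$. The second holds because

$$
\frac t{1-t}-\frac t{1-tv_k}=\frac{t^2(1-v_k)}{(1-t)(1-tv_k)}\ge0 .
$$

Sum over $k$ and choose $t=1-M/\theta<1$ to obtain

$$
\mathbb E\,e^{t(\|X\|^2-\theta^2)}\le\exp\Big\{\frac{tM^2}{1-t}-t\theta^2\Big\}=e^{-(\theta-M)^2}.
$$

This $t$ has the sign of $\theta-M$. In each case of the lemma, the random variable on the left is therefore at least one on the event in question, and Markov's inequality completes the proof. $\square$

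## References

[TC] Manuscript introducing TC-CyclicClust (Trend-Corrected Cyclic Clustering), Theorem 1 and Sections 2, 3 and 6. The copy consulted gives no title or author names.

Aida, S., Masuda, T. and Shigekawa, I. (1994). Logarithmic Sobolev inequalities and exponential integrability. *Journal of Functional Analysis* 126, 83–101.

Bechar, I. (2009). A Bernstein-type inequality for stochastic processes of quadratic forms of Gaussian variables. arXiv:0909.3595.

Birgé, L. (2001). An alternative point of view on Lepski's method. In *State of the Art in Probability and Statistics*, IMS Lecture Notes–Monograph Series 36, 113–133.

Bobkov, S. G. and Götze, F. (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *Journal of Functional Analysis* 163, 1–28.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities: A Nonasymptotic Theory of Independence.* Oxford University Press.

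Even, B., Giraud, C. and Verzelen, N. (2024). Computation-information gap in high-dimensional clustering. arXiv:2402.18378.

Gower, J. C. and Ross, G. J. S. (1969). Minimum spanning trees and single linkage cluster analysis. *Applied Statistics* 18, 54–64.

Laurent, B. and Massart, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.
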